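\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,geometry,amsmath,amsfonts,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\BB{\mathbb B}
\def\uno{\mathbf 1}
\def\eps{\varepsilon}
\def\T{{\mathsf T}}
\def\St{\mathcal S^+}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Ergodicity coefficients for the higher eigenvalues of a Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P$ be a Markov kernel, not necessarily reversible, and let $\pi$ be a probability measure such that $Ph\le\Delta<1$ whenever $0\le h\le 1$ and $\pi(h)\le\eps$. This is a form of Doeblin's condition, and it is known to bound the essential spectral radius by $\Delta$. We prove that $P$ has fewer than $\eps^{-2}$ eigenvalues of modulus larger than $\Delta$, and fewer than $\eps^{-2}-\eps^{-1}+1$ if $\eps\le 1/4$. The second bound gives the exact maximum when $\eps$ is slightly less than $1/(q+1)$ and $q\ge3$ is a prime power. The proof uses an ergodicity coefficient that measures the contraction of ellipsoids. For stochastic matrices of order $n$, it follows that Tudisco's coefficient $\tau_m$ bounds the $k$-th largest eigenvalue modulus as soon as $m\ge n/\sqrt k$. We also locate the threshold in his open question on the inequality $|\lambda_k|\le\tau_{n-k+1}$. It always holds if $n-k+1>\frac12\sqrt n+1$, and it can fail if $n-k+1<\frac12\sqrt n-O(n^{2/5})$, with no error term when $n$ is an odd prime power.
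\end{abstract}

\section{Introduction}

An ergodicity coefficient is a function of the entries of a stochastic matrix that controls how fast the associated chain forgets its initial state. The classical ones bound the second eigenvalue \cite{IS,Sen}. Those that reach further into the spectrum, such as the coefficient $\phi_{\|\,\|}$ of \cite{IS,Tud}, require the invariant subspace of the preceding eigenvalues as an input. This paper is about bounding the $k$-th eigenvalue from the entries alone.

Let $A$ be a column stochastic matrix of order $n$, with eigenvalues $1=\lambda_1\ge|\lambda_2|\ge\dots\ge|\lambda_n|$. Tudisco \cite[\S3]{Tud} proposed the coefficients
\begin{equation}\label{taum}
\tau_m(A)=\max_{|V|=m}\ \max_{j}\ \sum_{i\in V}\Bigl(a_{ij}-\min_l a_{il}\Bigr),\qquad 1\le m\le n-1 .
\end{equation}
The bound $|\lambda_2|\le\tau_{n-1}(A)$ is classical. He asked for which indices and matrices one has
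\begin{equation}\label{guess}
|\lambda_k|\le\tau_{n-k+1}(A),
\end{equation}
and reported that random tests had produced no violation.

Apart from the row minima, $\tau_m$ is the largest probability of entering a set of $m$ states in one step. This quantity makes sense on any state space. For a Markov kernel $P$ on $X$, a probability measure $\pi$ and $0<\eps<1$, put
\begin{equation}\label{Delta}
\Delta=\Delta_{\pi,\eps}(P)=\sup\{Ph(x):\ x\in X,\ 0\le h\le1,\ \pi(h)\le\eps\}.
\end{equation}
The requirement that $\Delta<1$ for some $\pi$ and $\eps$ is Doeblin's condition in one step (see Remark \ref{rem:sets}). It allows at most $1/\eps$ cyclically moving classes \cite[Ch.~V, \S5]{Doob}, and it makes $P$ quasi-compact \cite{YK}. The work of Wu \cite{Wu} and Hennion \cite[Cor.~III.2]{Hen} shows that the essential spectral radius is at most $\Delta$. These results allow infinitely many eigenvalues to accumulate on the circle $|z|=\Delta$ from outside. The general estimates for compact perturbations of an operator of norm $\Delta$ allow this too, since their bound on the number of eigenvalues in $|z|>s$ diverges as $s\downarrow\Delta$ \cite{DHHK}.

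In Section \ref{sec:kernels} we show that no such accumulation occurs. By Theorem \ref{main}, the number $N$ of eigenvalues of modulus larger than $\Delta$ satisfies
\begin{equation}\label{introN}
N<\frac1{\eps^2}\quad\text{for all }\eps,\qquad\qquad N<\frac1{\eps^2}-\frac1\eps+1\quad\text{for }\eps\le\frac14 .
\end{equation}
The bounds depend neither on $\Delta$ nor on the state space. They require no reversibility or irreducibility, and $\pi$ need not be invariant. For $\eps\le1/4$ the count comes from the inequality
\begin{equation}\label{introsum}
\sum_{i=1}^k(1-|\lambda_i|)\ \ge\ \frac{1-\Delta}{1-\eps}\Bigl(k-\frac1\eps\Bigr),\qquad k\le N .
\end{equation}
Our tool is a submultiplicative coefficient $\kappa_d$, which replaces the intervals of Dobrushin's coefficient with $d$-dimensional ellipsoids. It also shows that products of kernels with $\Delta$ bounded away from $1$ become exponentially close to rank $\lceil1/\eps\rceil$, even if $\pi$ changes from one factor to the next (Theorem \ref{kappa}).

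In Section \ref{sec:matrices} we return to $\tau_m$ and obtain
$$|\lambda_k|\le\tau_m(A)\qquad\text{whenever } m\ge n/\sqrt k .$$
For $k=q^2+q+1$, with $q\ge3$ a prime power, the optimal proportion $m/n$ is exactly $1/(q+1)$. For instance, $|\lambda_{13}|\le\tau_{\lceil n/4\rceil}(A)$, and $1/4$ cannot be lowered. The extremal chains come from projective planes. Finally, Theorem \ref{answer} shows that \eqref{guess} holds for every matrix except at the last $(\frac12+o(1))\sqrt n$ indices, where it can fail.

Several ingredients have precedents. Volumes were used to bound products of eigenvalues by Carl and Triebel \cite{CT}, and the use of John's decomposition in trace estimates is standard in Banach space theory \cite{Pie}. The scale $n/\sqrt k$ is known for the $k$-th eigenvalue of a graph \cite{Nik}, where the best bounds we know are derived from projection constants \cite{STW}. Those bounds concern symmetric matrices and are proportional to the largest entry, so they are of little use for a chain in which some transition has probability close to one. We know of no earlier bound on $N$ in terms of $\eps$ alone.

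\subsubsection*{Notation}
Kernels act on the bounded measurable functions on $X$, with the supremum norm, by $Pf(x)=\int f(y)P(x,dy)$. They act entrywise on vector valued functions. The measures $P(x,\cdot)$ are called rows, and are compared in the dual (total variation) norm. Eigenvalues are counted with algebraic multiplicity. We write $|\cdot|$ for the Euclidean norm, $\BB$ for the unit ball of $\RR^d$, $\uno$ for the vector of ones, and $J=\uno\uno^\T$. Given $P$, $\pi$ and $\eps$, we set
$$\varrho=\frac{\eps}{1-\eps},\qquad \delta=\frac{1-\Delta}{1-\eps},\qquad
\alpha=\begin{cases}1/\eps-1&\text{if }\eps\le1/4,\\ 1/\eps-3/4&\text{if }\eps>1/4.\end{cases}$$

\section{Ergodicity coefficients for Markov kernels}\label{sec:kernels}

\begin{definition}
For a bounded measurable $f:X\to\RR^d$, let $\vol(f)$ be the infimum of $|\det S|$ over all ellipsoids $z+S\BB$ containing $f(X)$. The coefficient $\kappa_d(P)$ is the least nonnegative number such that
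$$\vol(Pf)\le\kappa_d(P)^d\,\vol(f)\qquad\text{for all such }f .$$
\end{definition}

When $d=1$, $\vol(f)$ is half the oscillation of $f$, so $\kappa_1$ is Dobrushin's coefficient. The basic properties of $\kappa_1$ have the following counterparts.

\begin{proposition}\label{basic}
Let $P$ and $Q$ be Markov kernels on $X$.
\begin{enumerate}
\item $\kappa_d(P)\le1$ and $\kappa_d(PQ)\le\kappa_d(P)\kappa_d(Q)$.
\item There are $d$ rows of $P$ such that every row lies within distance $2\sqrt d\,\kappa_d(P)$ of their linear span.
\item The essential spectral radius of $P$ is at most $\kappa_d(P)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The set $Pf(X)$ lies in the closed convex hull of $f(X)$. Submultiplicativity follows from the definition.

(2) Put $c=2\sqrt d\,\kappa_d(P)$. By the Hahn--Banach theorem it suffices to find $d$ states such that $P$ has norm at most $c$ on the space $Z$ of real functions $g$ for which $Pg$ vanishes at those states. Suppose there are none. We use a triangular selection, as is usual for $s$-numbers \cite{Pie}. Starting from any $x_0$, choose for $j=1,\dots,d$ a function $f_j$ and a state $x_j$ with
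$$\|f_j\|\le1,\qquad Pf_j(x_0)=\dots=Pf_j(x_{j-1})=0,\qquad|Pf_j(x_j)|>c .$$
Let $f=(f_1,\dots,f_d)$. The vectors $Pf(x_j)-Pf(x_0)$ form a triangular matrix whose determinant exceeds $c^d$ in modulus. By Hadamard's inequality that modulus is at most $2^d\vol(Pf)$. Since $f(X)\subseteq\sqrt d\,\BB$, we have $2^d\vol(Pf)\le c^d$, a contradiction.

(3) The space $Z$ is closed and has codimension at most $d$, so by Auerbach's lemma it is the range of a projection of norm at most $d+2$. Hence $P$ is within $(d+2)c$ of an operator of finite rank. Apply this to $P^t$, and use (1) together with Nussbaum's formula \cite[Thm.~II.1]{Hen}. That formula gives the essential spectral radius as $\lim_t\operatorname{dist}(P^t,\text{compact operators})^{1/t}$.
\end{proof}

A \emph{John system} is a finite family of unit vectors $y_j\in\RR^d$ and weights $w_j>0$ with
\begin{equation}\label{john}
\sum_jw_jy_j=0,\qquad\sum_jw_jy_jy_j^\T=I .
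\end{equation}
In particular $\sum_jw_j=d$ and $\sum_jw_j\la x,y_j\ra^2=|x|^2$ for all $x$. A compact set that is not contained in a hyperplane has a unique enclosing ellipsoid of least volume, its L\"owner ellipsoid. John's theorem \cite{John} states that if this ellipsoid is $\BB$, then the set contains the vectors of a John system.

We estimate $\kappa_d$ through four lemmas. The first two concern a single bounded measurable function $D\ge0$. Let $\mu$ and $v$ be its mean and variance under $\pi$, and define
\begin{equation}\label{theta}
\theta=\max\{t\ge0:\ \pi((t-D)_+)\le\eps t\},\qquad\nu=\pi((D-\theta)_+).
\end{equation}
The maximum exists because $\pi((t-D)_+)\ge t-\mu$.

\begin{lemma}\label{row}
We have $0\le\nu\le\mu$, and $PD(x)\ge\delta(\mu-\nu)$ for every $x\in X$.
\end{lemma}

\begin{proof}
By maximality, $\pi((\theta-D)_+)=\eps\theta$. Hence $\mu-\theta=\nu-\eps\theta$, that is,
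\begin{equation}\label{munu}
\mu-\nu=(1-\eps)\theta .
\end{equation}
If $\theta=0$ there is nothing more to prove. Otherwise $h=(1-D/\theta)_+$ is admissible in \eqref{Delta}. Since $D\ge\theta(1-h)$, we get $PD\ge\theta(1-\Delta)$.
\end{proof}

The next lemma says that $\nu$ can be large only if $D$ has a large variance.

\begin{lemma}\label{variance}
Assume $\nu>0$. Let $V=\{D\le\theta\}$ and $M=\pi(V)$. Then $\eps\le M<1$. Write $e\mu$ for the $\pi$-mean of $D$ on $V$, and put
$$\phi=\frac\nu\mu,\qquad R=\frac{M}{\varrho(1-M)}\ge1,\qquad K=\frac{R(1-e)^2}{\phi}.$$
Then
\begin{equation}\label{K}
K\ \ge\ \max\Bigl\{(1+\sqrt e)^2,\ \ 4\Bigl(1-\frac1R\Bigr),\ \ \min(R,2),\ \ \frac4{1+3\phi}\Bigr\}.
\end{equation}
Moreover, if a positive measurable function $\psi$ is bounded and bounded away from zero, then
\begin{equation}\label{CS}
\pi\Bigl(\frac{(D-\mu)^2}{\psi}\Bigr)\ge\frac{\varrho K\nu\mu}{W},\qquad\text{where }\ W=\frac{\pi\bigl((1_V-M)^2\psi\bigr)}{M(1-M)}.
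\end{equation}
In particular $v\ge\varrho K\nu\mu$.
\end{lemma}

\begin{proof}
We have $M<1$ because $\nu>0$. The right derivative of $t\mapsto\pi((t-D)_+)-\eps t$ at $\theta$ is $M-\eps$, and it is nonnegative by the maximality of $\theta$. The identity $M(\theta-e\mu)=\eps\theta$ and \eqref{munu} give, with $r=R-1$,
$$e=(1-\phi)\Bigl(1-\frac1R\Bigr),\qquad K=\frac{(1+r\phi)^2}{R\phi}=\frac{(R\phi+1-\phi)^2}{R\phi}.$$
The first bound in \eqref{K} follows from
$$\sqrt{R\phi}\,(1+\sqrt e)=\sqrt{R\phi}+\sqrt{r\phi(1-\phi)}\le\frac{1+R\phi}2+\frac{r\phi+1-\phi}2=1+r\phi ,$$
and the second from $(1+r\phi)^2\ge4r\phi$. The third follows from the second if $R\ge2$, and from $1+r\phi-R\sqrt\phi=(1-\sqrt\phi)(1-r\sqrt\phi)\ge0$ if $R\le2$. For the fourth, if $\phi\le1/2$ then $K\ge4(1-\phi)\ge4/(1+3\phi)$. If $\phi\ge1/2$ then $(1+r\phi)^2\ge R$, so $K\ge1/\phi\ge4/(1+3\phi)$.

Finally, $\pi((1_V-M)(\mu-D))=M\mu(1-e)$. By the Cauchy--Schwarz inequality, the left side of \eqref{CS} is at least
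$$\frac{M^2\mu^2(1-e)^2}{M(1-M)W}=\frac{\varrho R\mu^2(1-e)^2}{W}=\frac{\varrho K\nu\mu}{W}.$$
For $\psi=1$ we have $W=1$.
\end{proof}

We now average over the directions of a John system. The resulting bound on $\sum_jw_j\nu_j$ does not depend on the dimension.

\begin{lemma}\label{geom}
Let $f:X\to\BB$ be measurable and let $(w_j,y_j)$ be a John system. Let $\mu_j,v_j,\nu_j$ be the numbers associated with $D_j=1-\la f,y_j\ra$.
\begin{enumerate}
\item If $0\le\eta\le1$ and $v_j\ge\eta\varrho\mu_j^2$ for all $j$, then
$\displaystyle\sum_jw_j(\mu_j-\nu_j)\ge\frac{d-1/\eps+3/4}{1-3\eta/4}$.
\item In all cases $\sum_jw_j(\mu_j-\nu_j)\ge d-\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{john} we have $\sum_jw_j\mu_j=d$. We drop the index $j$ when it is fixed.

(1) Let $a=1/\eps-3/4$. We claim that
\begin{equation}\label{pointwise}
(\mu-\nu)(1-\tfrac34\eta)\ge\mu-a\,\pi(\la f,y\ra^2).
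\end{equation}
This is clear if $\mu=0$. Otherwise let $p=v/(\varrho\mu^2)$ and $\phi=\nu/\mu$. We have $p\ge\eta$ by assumption, and $p\ge4\phi/(1+3\phi)$ by Lemma \ref{variance} (trivially so if $\phi=0$). Hence
$$(1-\phi)(1-\tfrac34\eta)\ge(1-\phi)(1-\tfrac34p)\ge1-p .$$
The left side is nonnegative, so it is at least $1-\min(1,p)$. Next, the quadratic $a(\varrho t^2+(1-t)^2)-t$ has discriminant $-\varrho/4$, so it is positive. Therefore
$$\mu\min(1,p)\le a\bigl(p\varrho\mu^2+(1-\mu)^2\bigr)=a\,\pi(\la f,y\ra^2),$$
which proves \eqref{pointwise}. Sum it with the weights $w_j$ and use $\sum_jw_j\la f,y_j\ra^2=|f|^2\le1$.

(2) For $\eps>1/4$ this is (1) with $\eta=0$. Let $\eps\le1/4$, so that $\varrho\le1/3$. We must show that $\varrho\sum_jw_j\nu_j\le1$. Put $b=\pi(f)$ and $s=|b|$. Then $\mu_j=1-\la b,y_j\ra$ and
\begin{equation}\label{budget}
\sum_jw_j(D_j-\mu_j)^2=|f-b|^2,\qquad\sum_jw_jv_j\le1-s^2 .
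\end{equation}

Suppose first that $s^2\ge\eps$, or equivalently $\varrho(1-s^2)\le s^2$. Lemma \ref{variance} gives $v_j\ge\varrho\nu_j\mu_j\ge\varrho\nu_j^2$. By the Cauchy--Schwarz inequality,
$$\varrho\sum_jw_j\nu_j=\varrho\sum_jw_j\nu_j\mu_j+\varrho\sum_jw_j\nu_j\la b,y_j\ra\le1-s^2+s\sqrt{\varrho(1-s^2)}\le1 .$$

Suppose now that $s^2<\eps$, so that $s<1/2$. Define
$$u=\frac{\la f-b,b\ra}{1-s^2},\qquad\beta=\frac1{1-\varrho}\le\frac32,\qquad\psi=1-\beta u .$$
Then $\pi(u)=0$ and $-1\le-\frac s{1-s}\le u\le\frac s{1+s}\le\frac13$, so $\psi\ge1/2$. Moreover
$$|f-b|^2\le(1-s^2)(1-2u),\qquad1-2u\le(1-\beta u)\bigl(1-(2-\beta)u\bigr).$$
It follows that $\pi(|f-b|^2/\psi)\le1-s^2$. By the identity in \eqref{budget}, it is enough to prove that $\pi((D-\mu)^2/\psi)\ge\varrho(1-s^2)\nu$ for each index with $\nu>0$. In view of \eqref{CS}, this follows from
\begin{equation}\label{goal}
\frac{W(1-s^2)}{\mu}\le K .
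\end{equation}
Note that $\mu\ge1-s\ge1/2$ and $(1-s^2)/\mu\le1+s\le3/2$. Let $u_V$ be the mean of $u$ on $V$. From $(1_V-M)^2=(1-2M)1_V+M^2$ and $\pi(u)=0$ we obtain
$$W=1-\gamma u_V,\qquad\gamma=\beta\,\frac{1-2M}{1-M}=\frac{1-\varrho R}{1-\varrho}.$$

If $M\le1/2$, then $0\le\gamma\le1$ and $1-\gamma\le\min(R-1,1)$. Let $\xi\in\BB$ be the mean of $f$ on $V$. Since $1-\la\xi,y\ra=e\mu$, we have $|y-\xi|^2\le2e\mu$. Therefore
$$\frac{(1-u_V)(1-s^2)}{\mu}=1+\frac{\la y-\xi,b\ra}{\mu}\le1+s\sqrt{\frac{2e}\mu}\le1+\sqrt e .$$
Writing $W=\gamma(1-u_V)+(1-\gamma)$ and using \eqref{K}, we get
$$\frac{W(1-s^2)}{\mu}\le1+\sqrt e+\frac{1-\gamma}2\le\frac{(1+\sqrt e)^2+\min(R,2)}2\le K .$$

If $M>1/2$, put $t=(1-M)/M=1/(\varrho R)<1$. From $\pi(u)=0$ and $u\ge-1$ we get $u_V\le t$. Hence $W=1+\beta(1/t-1)u_V\le1+\frac32(1-t)$, and
$$\frac{W(1-s^2)}{\mu}\le\frac{15}4-\frac94t\le4-\frac43t\le4\Bigl(1-\frac1R\Bigr)\le K .$$
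So \eqref{goal} holds in both cases.
\end{proof}

\begin{lemma}\label{trace}
In the setting of Lemma \ref{geom}, let $z\in\RR^d$ and a matrix $S$ be such that every point $z+Sy_j$ lies in the closure of $Pf(X)$. Then
$$d-\tr S\ \ge\ \delta\sum_jw_j(\mu_j-\nu_j)\ \ge\ \delta(d-\alpha).$$
\end{lemma}

\begin{proof}
By Lemma \ref{row}, $1-\la Pf(x),y_j\ra=PD_j(x)\ge\delta(\mu_j-\nu_j)$ for all $x$. Passing to the closure gives $1-\la z+Sy_j,y_j\ra\ge\delta(\mu_j-\nu_j)$. By \eqref{john}, the weighted sum of the left sides is $d-\tr S$. Now apply Lemma \ref{geom}.
\end{proof}

We can now bound the coefficient $\kappa_d$, and then the eigenvalues.

\begin{theorem}\label{kappa}
For every $d\ge1$,
$$\kappa_d(P)\le1-\frac{1-\Delta}{1-\eps}\Bigl(1-\frac\alpha d\Bigr).$$
Consequently, suppose that $d>\alpha$, and that $\Delta_{\pi_i,\eps}(P_i)\le\tau<1$ for Markov kernels $P_1,\dots,P_t$ and arbitrary probability measures $\pi_1,\dots,\pi_t$. Then every row of $P_1\cdots P_t$ lies within distance
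$$2\sqrt d\,\Bigl(1-\frac{1-\tau}{1-\eps}\Bigl(1-\frac\alpha d\Bigr)\Bigr)^t$$
of the span of $d$ of its rows.
\end{theorem}

\begin{proof}
Let $f:X\to\RR^d$ be bounded and measurable, with $\vol(Pf)>0$. Then also $\vol(f)>0$. Since $P$ commutes with affine changes of coordinates in $\RR^d$, we may assume that $\BB$ is the L\"owner ellipsoid of $\overline{f(X)}$. Write that of $\overline{Pf(X)}$ as $z+S\BB$, with $S$ positive definite. John's theorem provides a system to which Lemma \ref{trace} applies. Thus
$$\vol(Pf)^{1/d}=(\det S)^{1/d}\le\frac{\tr S}d\le1-\delta\Bigl(1-\frac\alpha d\Bigr).$$
The statement on products follows from Proposition \ref{basic}.
\end{proof}

\begin{theorem}\label{main}
Let $\Delta=\Delta_{\pi,\eps}(P)<1$. The spectrum of $P$ outside the disc $|z|\le\Delta$ consists of finitely many eigenvalues $1=\lambda_1\ge|\lambda_2|\ge\dots\ge|\lambda_N|$, and
\begin{equation}\label{sum}
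\sum_{i=1}^k(1-|\lambda_i|)\ge\frac{1-\Delta}{1-\eps}\,(k-1-\alpha),\qquad1\le k\le N .
\end{equation}
If $X$ is finite, \eqref{sum} holds for all $k\le|X|$. Moreover $N<1+\alpha/\eps$, and therefore \eqref{introN} holds.
\end{theorem}

\begin{proof}
For $d\ge\alpha/\eps$, Theorem \ref{kappa} gives $\kappa_d(P)\le\Delta$. By Proposition \ref{basic} the essential spectral radius is at most $\Delta$. Fix $r\in(\Delta,1)$. The spectral subspace for $|z|>r$ is finite dimensional, closed under conjugation, and contains the constants. Let $E$ be the space of real functions in it. If $X$ is finite, let $E=\RR^X$ instead.

Put the operator induced by $P$ on $E/\RR\uno$ in real Schur form, with blocks ordered by decreasing modulus. Its eigenvalues are $\lambda_2,\lambda_3,\dots$. Suppose that $2\le k\le\dim E$ and that the list $\lambda_2,\dots,\lambda_k$ does not split a $2\times2$ block. With $d=k-1$, we obtain $f:X\to\RR^d$ whose entries are independent modulo constants, and such that
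$$Pf=Tf+z,$$
where the real matrix $T$ has eigenvalues $\lambda_2,\dots,\lambda_k$. An affine change of coordinates replaces $T$ with a similar matrix. So we may assume that $\BB$ is the L\"owner ellipsoid of $\overline{f(X)}$.

Let $(w_j,x_j)$ be a John system in $\overline{f(X)}$. Write $T=SU$, with $S$ positive semidefinite and $U$ orthogonal. The vectors $y_j=Ux_j$ form a John system with the same weights, and $z+Sy_j=z+Tx_j\in\overline{Pf(X)}$. Weyl's inequality between eigenvalues and singular values, followed by Lemma \ref{trace}, gives
\begin{equation}\label{weyl}
\sum_{i=2}^k(1-|\lambda_i|)\ge d-\tr S\ge\delta\sum_jw_j(\mu_j-\nu_j)\ge\delta(d-\alpha).
\end{equation}
This is \eqref{sum}, which is trivial for $k=1$. If the list splits a block, then $|\lambda_k|=|\lambda_{k+1}|$, and \eqref{sum} is the average of the inequalities for $k-1$ and $k+1$.

If $k\ge2$ and $|\lambda_k|>\Delta$, then \eqref{sum} implies $(k-1)(1-\Delta)>\delta(k-1-\alpha)$, that is, $(k-1)\eps<\alpha$. This bound does not depend on $r$. Letting $r\downarrow\Delta$, we find that $N$ is finite and $N<1+\alpha/\eps$. Finally, $1+\alpha/\eps\le\eps^{-2}$ if $\eps\le3/4$, while for $\eps>3/4$ we have $\alpha/\eps<1$ and so $N=1$.
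\end{proof}

\subsubsection*{On the assumptions}

\begin{remark}\label{rem:sets}
Doeblin's condition is usually stated for sets: $\pi(V)\le\eps_0$ implies $P(x,V)\le\tau<1$. If $\pi$ has no atoms, the Neyman--Pearson lemma shows that indicator functions suffice in \eqref{Delta}, so $\Delta_{\pi,\eps_0}\le\tau$. For arbitrary $\pi$ and $0<s<1$, the inequality $h\le s+(1-s)1_{\{h>s\}}$ gives $\Delta_{\pi,s\eps_0}\le s+(1-s)\tau<1$.
\end{remark}

\begin{remark}
No bound on $N$ holds for substochastic kernels. Fix $\eps<\tau<1$, and arrange $L$ classes of states in a cycle, one large and the others singletons. From each state move uniformly into the next class, with total mass $1$ if that class is the large one and total mass $\tau$ otherwise. If $\pi$ is uniform and the large class is large enough, the supremum in \eqref{Delta} equals $\tau$. However, there are $L$ eigenvalues of modulus $\tau^{1-1/L}>\tau$.
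\end{remark}

\section{Stochastic matrices and the coefficients $\tau_m$}\label{sec:matrices}

Let $\St$ be the set of column stochastic matrices of order $n$, and let $1\le m\le n-1$ and $2\le k\le n$. We apply the previous section to $P=A^\T$, with $\pi$ uniform. For $\eps=m/n$, the extreme points of the set of admissible $h$ are indicator vectors, so \eqref{Delta} becomes
$$\Delta_m(A)=\max_{|V|=m}\ \max_j\ \sum_{i\in V}a_{ij}.$$
The deflation used in \cite[\S3.1]{Tud} lets us pass between $\Delta_m$ and $\tau_m$.

\begin{lemma}\label{deflate}
For fixed $n,k,m$, the inequality $|\lambda_k|\le\tau_m(A)$ holds for all $A\in\St$ if and only if $|\lambda_k|\le\Delta_m(A)$ holds for all $A\in\St$.
\end{lemma}

\begin{proof}
One implication follows from $\tau_m\le\Delta_m$. For the other, let $y_i=\min_ja_{ij}$ and $c=1-\sum_iy_i$. If $c=0$, then $A$ has rank one and $\lambda_k=0$. Otherwise $A=cB+y\uno^\T$ with $B\in\St$. The matrices $A$ and $cB$ agree on the invariant subspace $\uno^\perp$, which carries $\lambda_2,\dots,\lambda_n$. Hence $|\lambda_k(A)|=c|\lambda_k(B)|\le c\Delta_m(B)=\tau_m(A)$.
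\end{proof}

\begin{theorem}\label{taubound}
Every $A\in\St$ satisfies $|\lambda_k|\le\tau_m(A)$, provided that
$$m\ge\frac n{\sqrt k},\qquad\text{or}\qquad k\ge13\ \text{ and }\ m\ge\frac{2n}{1+\sqrt{4k-3}} .$$
\end{theorem}

\begin{proof}
Take $\eps=1/\sqrt k$ in the first case, and $\eps=2/(1+\sqrt{4k-3})\le1/4$ in the second. The corresponding bound in \eqref{introN} reads $N<k$. Thus $|\lambda_k|\le\Delta_{\pi,\eps}(A^\T)\le\Delta_m(A)$, which is also true when $\Delta_{\pi,\eps}(A^\T)=1$. Now apply Lemma \ref{deflate}.
\end{proof}

The following construction shows that these bounds are sharp.

\begin{theorem}\label{singer}
Let $q$ be a prime power, $k=q^2+q+1$, and $n\ge(q+1)m+k$. There is $A\in\St$ with $|\lambda_k|>\Delta_m(A)\ge\tau_m(A)$.
\end{theorem}

\begin{proof}
Let $a=q+1$. By Singer's theorem \cite{Sin} there is a set $B\subset\ZZ_k$ of $a$ elements such that each nonzero residue is a difference of two elements of $B$ in exactly one way. Hence, for every $k$-th root of unity $\zeta\ne1$, the sum $\widehat B=\sum_{l\in B}\zeta^l$ satisfies $|\widehat B|^2=a-1$.

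Partition the states into classes $C_l$, $l\in\ZZ_k$, with $|C_l|\ge m+1$ for $l\in B$ and $|C_l|=1$ otherwise. Let $u_l$ be the uniform distribution on $C_l$, and let $\bar u=\frac1a\sum_{l\in B}u_l$. For small $t>0$ and $x\in C_{l-1}$ define
$$P(x,\cdot)=\begin{cases}u_l&\text{if }l\in B,\\ (1-t)u_l+t\bar u&\text{if }l\notin B,\end{cases}\qquad\qquad A=P^\T .$$
Rows of the first kind give mass at most $m/(m+1)$ to any $m$ states. So for small $t$,
\begin{equation}\label{Dsinger}
\Delta_m(A)\le1-t+\frac{tm}{a(m+1)}=1-t\Bigl(1-\frac1a\Bigr)-\frac t{a(m+1)} .
\end{equation}
On functions that are constant on the classes, $P$ acts as $Q_0+tQ_1$, where
$$Q_0g(l-1)=g(l),\qquad Q_1g(l-1)=1_{\{l\notin B\}}\Bigl(\frac1a\sum_{l'\in B}g(l')-g(l)\Bigr).$$
The unitary matrix $Q_0$ has the $k$-th roots of unity $\zeta$ as simple eigenvalues, with eigenvectors $g(l)=\zeta^l$. For $\zeta\ne1$, the derivative of the perturbed eigenvalue at $t=0$ is
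$$\frac{g^*Q_1g}k=\frac\zeta k\sum_{l\notin B}\zeta^{-l}\Bigl(\frac{\widehat B}a-\zeta^l\Bigr)=-\frac\zeta k\Bigl(\frac{|\widehat B|^2}a+k-a\Bigr)=-\zeta\Bigl(1-\frac1a\Bigr).$$
So, besides $1$, the matrix $A$ has $k-1$ eigenvalues of modulus $1-t(1-1/a)+O(t^2)$. For small $t$ this exceeds the bound in \eqref{Dsinger}.
\end{proof}

\begin{corollary}
Let $N(\eps)$ be the largest value of $N$ in Theorem \ref{main} over all $P$ and $\pi$. Let $q\ge3$ be a prime power and $k=q^2+q+1$.
\begin{enumerate}
\item $N(\eps)\ge k$ if and only if $\eps<1/(q+1)$, and $N(\eps)=k$ when $\eps$ is slightly less than $1/(q+1)$.
\item $N(\eps)=(1+o(1))\eps^{-2}$ as $\eps\to0$.
\item The least $\eps$ such that $|\lambda_k|\le\tau_{\lceil\eps n\rceil}(A)$ for all $n\ge k$ and all $A\in\St$ is $1/(q+1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $\eps<1/(q+1)$, apply Theorem \ref{singer} with $m=\lceil\eps n\rceil$ and $n$ large. In the other direction, $N(\eps)$ is nonincreasing, and $\eps^{-2}-\eps^{-1}+1=k$ at $\eps=1/(q+1)$. Theorems \ref{main} and \ref{taubound} then give (1) and (3). For (2), recall that the ratio of consecutive primes tends to one.
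\end{proof}

For $q\ge3$ and $n=(q+1)m+k$, the same matrices also show that \eqref{introsum} is sharp. The ratio of its two sides tends to one if we let first $t\to0$ and then $m\to\infty$.

\subsection{The inequality $|\lambda_k|\le\tau_{n-k+1}$}

When $k$ is close to $n$, Theorem \ref{taubound} requires $m$ to be about $\sqrt n$, which is twice the true threshold. We recover the factor $2$ from the fact that a John system supported on $n$ points forces some variance in every direction.

\begin{lemma}\label{finite}
Let $A\in\St$, $\eps=m/n$ and $\Delta=\Delta_m(A)<1$. For $1\le k\le n$,
$$\sum_{i=1}^k(1-|\lambda_i|)\ge\frac{1-\Delta}{1-\eps}\cdot\frac{k-1-1/\eps+3/4}{1-\frac{3(1-\eps)}{4m}} .$$
\end{lemma}

\begin{proof}
In the proof of Theorem \ref{main}, $\BB$ is the L\"owner ellipsoid of $f(1),\dots,f(n)$. So there are weights $w_i'\ge0$, positive only where $|f(i)|=1$, with $\sum_iw_i'f(i)=0$ and $\sum_iw_i'f(i)f(i)^\T=I$. With the same weights, the vectors $(f(i),d^{-1/2})$ decompose the identity of $\RR^{d+1}$. Hence $w_i'(1+1/d)\le1$.

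Let $y$ be any unit vector, $D=1-\la f,y\ra$, and $c=1-\mu$. Then
$$nv=\sum_i(\la f(i),y\ra-c)^2\ge\Bigl(1+\frac1d\Bigr)\sum_iw_i'(\la f(i),y\ra-c)^2=\Bigl(1+\frac1d\Bigr)(1+dc^2)\ge(1-c)^2=\mu^2 .$$
Thus in the last step of \eqref{weyl} we may use Lemma \ref{geom}(1), with $\eta=1/(n\varrho)=(1-\eps)/m$. The resulting bound is affine in $k$ and negative for $k=1$, so split blocks are handled as before.
\end{proof}

For counterexamples in every order we shrink a Hadamard matrix by Schur complements. This device was used by Jaming and Matolcsi \cite{JM} to build orthogonal matrices with small entries. Here we also need the vector $\uno$ to remain fixed.

\begin{lemma}\label{hadamard}
Suppose that there is a Hadamard matrix of order $h>n$, and that $2m<\ell:=\sqrt h-(h-n)$. Then some doubly stochastic $A$ of order $n$ satisfies $|\lambda_n|>\Delta_m(A)$.
\end{lemma}

\begin{proof}
Normalize the first row and column of the Hadamard matrix to be all ones, and delete them. The remaining matrix $H$ satisfies $H\uno=H^\T\uno=-\uno$ and $H^\T H=hI-J$. Therefore
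$$U=\frac1{\sqrt h}\Bigl(H+\frac J{\sqrt h-1}\Bigr)$$
is orthogonal of order $h-1$, fixes $\uno$, and has entries of modulus at most $1/(\sqrt h-1)$.

In general, let $U$ be orthogonal of order $p$, with $U\uno=\uno$ and $|u_{ij}|\le1/L$ for some $L>1$. Define
$$u_{ij}'=u_{ij}+\frac{u_{ip}u_{pj}}{1-u_{pp}},\qquad i,j<p .$$
Then $|u_{ij}'|\le1/(L-1)$. For $x\in\RR^{p-1}$ and $\xi=\sum_{j<p}u_{pj}x_j/(1-u_{pp})$ we have $U(x,\xi)=(U'x,\xi)$, so $U'$ is orthogonal. For $x=\uno$ we have $\xi=1$, so $U'\uno=\uno$.

After $h-1-n$ such steps we reach an orthogonal $U$ of order $n$ that fixes $\uno$ and has entries of modulus at most $1/\ell$. The matrix $A=(J+\ell U)/(n+\ell)$ is doubly stochastic, and
$$|\lambda_n|=\frac\ell{n+\ell}>\frac{2m}{n+\ell}\ge\Delta_m(A).\qedhere$$
\end{proof}

These two lemmas locate the threshold for \eqref{guess}.

\begin{theorem}\label{answer}
Let $2\le k\le n$ and $m=n-k+1$.
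\begin{enumerate}
\item If $m>\frac12\sqrt n+1$, then $|\lambda_k|\le\tau_m(A)$ for all $A\in\St$.
\item If $n$ is an odd prime power and $m<\frac12\sqrt n$, then $|\lambda_k|>\tau_m(A)$ for some doubly stochastic $A$.
\item There is an absolute constant $C$ such that the conclusion of (2) holds for every $n$ when $m<\frac12\sqrt n-Cn^{2/5}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By Lemma \ref{deflate} it suffices to prove $|\lambda_k|\le\Delta_m(A)$. Suppose first that $m\ge n/2$. Dobrushin's bound reads $|\lambda_2|\le\max_{j,l}\sum_i(a_{ij}-a_{il})_+$. The sum is symmetric in $j$ and $l$, and one of the sets $\{i:a_{ij}>a_{il}\}$ and $\{i:a_{il}>a_{ij}\}$ has at most $n/2$ elements. So $|\lambda_2|\le\Delta_m(A)$.

Now let $\eps=m/n<1/2$. The hypothesis $n<4(m-1)^2$ then forces $m\ge3$, and so
\begin{equation}\label{range}
n\le4m^2-8m+3\le4m^2-7m .
\end{equation}
Assume that $|\lambda_k|>\Delta_m(A)$. Since $k-1=n(1-\eps)$, Lemma \ref{finite} yields
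$$(1-\eps)\Bigl(1-\frac{3(1-\eps)}{4m}\Bigr)>1-\frac{1-3\eps/4}{m(1-\eps)} .$$
After rearranging,
$$m\eps<\frac{1-3\eps/4}{1-\eps}-\frac34(1-\eps)^2=\frac14+\frac74\eps+\frac{\eps^2}{4(1-\eps)}-\frac34\eps^2\le\frac14+\frac74\eps .$$
Multiplying by $4n$ gives $4m^2<n+7m$, which contradicts \eqref{range}.

(2) Let $\chi$ be the quadratic character of the field with $n$ elements. Paley's matrix $H=(\chi(i-j))$ satisfies $H\uno=H^\T\uno=0$ and $H^\T H=nI-J$ \cite{Pal}. So $A=(J+H)/n$ is doubly stochastic, and $|\lambda_2|=\dots=|\lambda_n|=1/\sqrt n$. On the other hand, $\tau_m(A)\le2m/n<1/\sqrt n$.

(3) By a theorem of Craigen \cite{Cra} and Sylvester's doubling, there is an absolute constant $c$ such that $2^tp$ is the order of a Hadamard matrix whenever $p$ is odd and $2^t\ge c\,p^{2/3}$. Choose $2^t$ between $c'n^{2/5}$ and $2c'n^{2/5}$, where $c'$ is a large constant. Let $p$ be the least odd integer with $2^tp>n$. Then $p\le n^{3/5}+2$, so $h=2^tp$ is a Hadamard order with $0<h-n\le4c'n^{2/5}$. Apply Lemma \ref{hadamard}, and recall that $|\lambda_k|\ge|\lambda_n|$ and $\tau_m\le\Delta_m$.
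\end{proof}

\begin{remark}
For $n=5$, the matrix in (2) is the symmetric circulant with first row $\frac15(1,2,0,0,2)$. It has $|\lambda_5|=1/\sqrt5>2/5=\tau_1(A)$. Hence \cite[Prop.~3.3]{Tud}, which asserts $|\lambda_n|\le\tau_1(A)$ for symmetric $A$, is incorrect. Its proof bounds the modulus of the minimum of the Rayleigh quotient by the modulus of one value of that quotient, and this step can fail when the minimum is negative.
\end{remark}

For an odd prime power $n$, Theorem \ref{answer} decides the validity of \eqref{guess} on $\St$ for all indices $k$ but one. For general $n$ it leaves $O(n^{2/5})$ indices undecided. By Lemma \ref{hadamard}, the Hadamard conjecture would reduce these to at most four. We also do not know whether the second bound in \eqref{introN} extends to $\eps>1/4$.

\end{document}
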